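\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{Sublinear Approximation and Nearly Linear Hardness\\ for Zero-Sum Air Marshal Security Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scheduling federal air marshals (FAMS) is a standard application of Stackelberg security games. Sinha, Schlenker, Dmello and Tambe gave a $2^Ck$-approximation for the zero-sum game, where $k$ is the number of marshals and every flight shares a schedule with at most $C$ other flights. Recent set packing algorithms imply a ratio of about $C/4$. We show that the best ratio is sublinear in $C$, but only barely so. For nonnegative utilities we prove the following. (1) For every sufficiently large fixed $C$, it is NP-hard to approximate the game within a factor $\Omega(C/32^{\log^* C})$. (2) For every fixed $\varepsilon>0$, a randomized polynomial time algorithm has ratio $\varepsilon C+\kappa(\varepsilon)$. (3) An additive constant $\kappa(\varepsilon)$ of tower type suffices, and is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The height of the tower lies between $\Omega(\log(1/\varepsilon))$ and $2^{\mathrm{poly}(1/\varepsilon)}$.
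\end{abstract}

\section{Introduction}
In a Stackelberg security game (SSG), a defender commits to a randomized allocation of scarce resources and an adversary then chooses a target~\cite{Tambe}. In the federal air marshal (FAMS) application, the targets are flights and each marshal flies one schedule, which is a set of flights~\cite{Jain}. Computing an exact equilibrium is NP-hard~\cite{Korzhyk,Xu}. Sinha, Schlenker, Dmello and Tambe~\cite{Sinha} therefore studied approximation in the zero-sum case. Their guarantee for FAMS (their Theorem~5) is a ratio of $2^Ck$. Here $k$ is the number of marshals, and $C$ is the largest number of other flights that share a schedule with one flight.

Later work on set packing lowers this ratio to $(1/4+\varepsilon)C+O_\varepsilon(1)$ (see related work). For set packing measured by the size of the sets, the coefficient $1/4$ is optimal. The strongest hardness we know in terms of $C$ is $\Omega(C/\log^2C)$, and it concerns the defender's best response. These results leave open whether the true ratio is linear in $C$, or smaller by a logarithmic factor. We show that it is neither, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Throughout, games are zero-sum and the defender's utilities are nonnegative.

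The \emph{first contribution} is a nearly linear lower bound. For every sufficiently large fixed $C$, approximating FAMS within $\Omega(C/32^{\log^*C})$ is NP-hard. This holds even when all flights are equally valuable and every marshal may fly every schedule.

The \emph{second contribution} is a sublinear upper bound. For every fixed $\varepsilon>0$, we give a randomized polynomial time algorithm with ratio $\varepsilon C+\kappa(\varepsilon)$. The ratio does not depend on $k$, and the coefficient $1/4$ is replaced by an arbitrarily small one.

The \emph{third contribution} concerns the additive constant. Our $\kappa(\varepsilon)$ is a tower of twos whose height grows with $1/\varepsilon$. The lower bound shows that this is true of every such algorithm, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our two bounds on the height do not match.

Together, the results determine the best polynomial time ratio up to a factor $2^{O(\log^*C)}$. The main text states them and explains the ideas. The Appendix contains complete proofs.

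\section{Related Work}
Column generation is the usual exact method for FAMS~\cite{Jain}. Xu~\cite{Xu} showed that exact equilibrium computation is equivalent to computing the defender's best response. Sinha et al.~\cite{Sinha} ruled out logarithmic approximation factors when $C$ is unrestricted. They obtained their $2^Ck$ bound by sampling from a marginal solution and repairing the sample. An approximate best response yields an approximate equilibrium through the ellipsoid method~\cite{CV,GLS,Jansen}, and we use this standard reduction.

The best response in FAMS is a weighted set packing problem. Each set consists of a marshal and a schedule, so it has size $L\le C+2$. Hu et al.~\cite{Hu} and Hajiaghayi and Mittal~\cite{HM} obtained the ratio $(1/4+o(1))L$ for set packing and proved it optimal under randomized reductions. This gives the best earlier ratio for FAMS that we know. Lower bounds in terms of $L$~\cite{HM,HSS,Hu,LST} do not directly give lower bounds in terms of $C$, which can be much larger. In the gadget of~\cite{LST}, for example, $C$ is at least of order $L^2$. Independent set in graphs of degree $d$ does give best response problems with $C\le 2d$, and it is hard to approximate within $\Omega(d/\log^2d)$ under randomized reductions~\cite{AKS11,BK}.

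Our reduction creates a schedule for each legal answer to a test, as in~\cite{HSS,LST}. One level of it resembles the degree reduction of~\cite{PY} and the bounded degree constraint problems of~\cite{LM}. The new step is a product of $\log^*C$ levels in which the gaps multiply while the costs of comparing labels only add.

Our algorithm uses local distributions in the spirit of Sherali and Adams~\cite{SA}, and the entropy argument behind the pinning lemma~\cite{Montanari,RT}. It also uses the method of sampling a graph with few triangles and then taking a large independent set~\cite{AKS80,Shearer}. Widely separated weight classes are a standard device, used also in~\cite{HM,Hu}. The new steps are a thinning that makes clusters of flights nearly disjoint, and the splicing of independent local solutions into one schedule.

\section{Model and Notation}
We use the FAMS model of~\cite{Sinha}. There are $k$ marshals, a set $F$ of flights, and an explicit list of schedules. Each schedule is a nonempty subset of $F$, and each marshal is permitted to fly some of the schedules.

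\textbf{Defender's strategies}: A \emph{duty} $a$ is a marshal together with a permitted schedule $T(a)$. It \emph{covers} the flights in $T(a)$. Two distinct duties \emph{conflict} if they have the same marshal or cover a common flight. A pure strategy is a set of duties without conflicts. A mixed strategy is an explicitly listed distribution over pure strategies.

\textbf{Utilities}: The adversary attacks a flight $f$. The defender receives $U^f_s$ if $f$ is covered and $U^f_u$ otherwise. These are rational numbers with $0\le U^f_u\le U^f_s$. A multiplicative guarantee needs such a sign condition, and the proof of the $2^Ck$ bound also uses it. A mixed strategy that covers each $f$ with probability $c_f$ has value
\[
\min_{f\in F}\ \bigl(c_fU^f_s+(1-c_f)U^f_u\bigr).
\]
The value of the game, $OPT$, is the largest value of a mixed strategy.

\textbf{The parameter $C$}: Let $N[f]$ consist of $f$ and all flights that share a schedule with it. Put $\Delta=\max_f|N[f]|$ and $C=\Delta-1$. Note that $u\in N[v]$ if and only if $v\in N[u]$.

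We write $\log$ for the binary logarithm. The number $\log^*C$ counts how often $\log$ must be applied to $C$ to reach a number at most $1$.

\section{Computation Complexity}
\begin{definition}
An algorithm has ratio $r$ if it returns a mixed strategy of value at least $OPT/r$. A randomized algorithm must do so with probability at least $2/3$.
\end{definition}

\begin{theorem}\label{thm:hard}
There are absolute constants $\gamma>0$ and $C_0$ such that the following holds for every fixed integer $C\ge C_0$. Consider FAMS instances with parameter at most $C$ in which every marshal may fly every schedule, and $U^f_s=1$ and $U^f_u=0$ for all $f$. It is NP-hard to distinguish between
\[
OPT=1\qquad\text{and}\qquad OPT\le \frac{32^{\log^*C}}{\gamma C}.
\]
Hence no polynomial time algorithm has ratio less than $\gamma C/32^{\log^*C}$ on these instances unless $\mathrm P=\mathrm{NP}$. No randomized one does unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
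\end{theorem}

\begin{proof}[Proof Sketch]
From label cover we obtain tests arranged in blocks of size $m$, with labels of $O(\log m)$ bits. Either all tests can be answered consistently, or the number of consistently answered tests is essentially at most twice the number of blocks they touch. Two tests can compare one bit by competing for two flights. Comparing all pairs in a block gives a gap of order $m$ with $C=O(m\log m)$.

We then take a product with a second such system, whose block size $m'$ is about $\log m$. The second system limits how many blocks of the first can be touched. The gap becomes of order $mm'$, while $C=O(m\log m+mm'\log m')$. The loss has dropped from $\log m$ to $\log m'$. After $\log^*C$ levels, only a constant loss per level remains.
\end{proof}

\section{Approximation approach}
\begin{definition}
In the defender best response (DBR) problem, the duties have nonnegative weights and we seek a pure strategy of maximum weight.
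\end{definition}

It is enough to approximate DBR. We do so by rounding marginals that can be implemented on every small set of flights.

\begin{definition}
A \emph{local solution} on a set $W\subseteq F$ is a map $\sigma$ that gives each $f\in W$ either a duty covering $f$ or the symbol $\bot$. Any two duties that it uses must be equal or not in conflict. We put $T(\bot)=\emptyset$.

A vector $x\ge0$ indexed by duties is \emph{$\ell$-locally implementable} if:
\begin{itemize}
\item the duties of each marshal have total $x$-value at most $1$;
\item for every $W$ with $|W|\le\ell$, there is a distribution $\mu_W$ over local solutions on $W$ with $\Pr[\sigma(f)=a]=x_a$ whenever $f\in W$ and $a$ covers $f$.
\end{itemize}
\end{definition}

For fixed $\ell\ge1$, these conditions form a linear program of polynomial size in $x$ and the $\mu_W$. Every pure strategy satisfies them. They remain true if some entries of $x$ are set to zero, since we can replace those duties by $\bot$. We write $\mu_f$ for the law of $\sigma(f)$, and $y_f=\sum_{a:\,f\in T(a)}x_a\le1$ for the marginal coverage of $f$.

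Duties that cover few flights with large $y_f$ can be rounded independently. For the other duties, we select flights with large $y_f$ and give each selected flight a duty that covers it. Two selected flights $u,v$ can compete for a flight only if $N[u]\cap N[v]\neq\emptyset$. These pairs form a graph $G$. If $G$ has few triangles, it has a large independent set. Otherwise we place its dense parts in \emph{clusters}, and let one local solution settle the competition inside each cluster.

The difficulty is that a flight lies in several clusters, whose local solutions propose different duties for it. We require these proposals to agree on a small random set of flights. The common pattern on that set is called the \emph{type}. Given the type, the relevant parts of a random schedule are nearly independent. So there is usually a single duty that follows each proposal where that proposal matters.

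\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Algorithm 1: Rounding on flights of large coverage}
\begin{enumerate}
\item Form clusters, and thin the flights until distinct clusters barely overlap.
\item Sample a pool of flights, and a list of duties for each pool flight.
\item Draw an independent local solution for each cluster.
\item Accept a pool flight only if all its clusters give it the same type.
\item For each accepted flight, find a duty in its list that splices the proposals.
\item Output the duties of a set that is independent with respect to the edges of $G$ lying in no cluster.
\end{enumerate}
\end{minipage}}
\end{center}

The overlap allowed in step 1 is exponentially small in the length of a type. Thinning in turn makes longer types necessary. This circle ends because each round of thinning merges the clusters that overlap too much, and a flight lies in boundedly many clusters. Each round costs one exponential, which is the source of the tower.

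\begin{theorem}\label{thm:alg}
For every fixed $\varepsilon\in(0,1/2]$, there is a randomized polynomial time algorithm with ratio $\varepsilon C+\kappa(\varepsilon)$ for zero-sum FAMS with $0\le U^f_u\le U^f_s$. The constant satisfies $\log^*\kappa(\varepsilon)\le 2^{(1/\varepsilon)^{O(1)}}$. Both $C$ and $k$ are part of the input, and the degree of the polynomial depends only on $\varepsilon$.
\end{theorem}

By Theorem~\ref{thm:hard}, no algorithm can avoid the tower.

\begin{corollary}\label{cor:tower}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\varepsilon\in(0,1/2]$ and $\kappa\ge1$. If a randomized polynomial time algorithm has ratio $\varepsilon C+\kappa$ on all instances in Theorem~\ref{thm:alg}, then $\log^*\kappa\ge\frac15\log(1/\varepsilon)-O(1)$.
\end{corollary}

\section{Conclusion}
For zero-sum FAMS with nonnegative utilities, let $r(C)$ be the infimum of the ratios achievable in randomized polynomial time when the parameter is at most a fixed $C$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, our results give
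\[
\frac{C}{2^{O(\log^*C)}}\ \le\ r(C)\ \le\ \frac{C}{(\log\log^*C)^{\Omega(1)}}.
\]
The exact growth of $C/r(C)$ as a function of $\log^*C$ remains open. Our algorithm is not practical, and we report no experiments. Corollary~\ref{cor:tower} shows that its large additive constant is a feature of the problem.

\appendix
\section{Appendix}

\subsection{Results used}
Besides basic probability and entropy inequalities, we use three published results.

\begin{fact}[Label cover~\cite{ALMSS,Feige,Raz}]\label{fact:lc}
There is an absolute constant $c_0$ with the following property. For each fixed $\delta\in(0,1/2]$, a polynomial time algorithm maps a 3-CNF formula $\varphi$ to a bipartite graph, a label set of size at most $\delta^{-c_0}$, and a nonempty set of allowed label pairs for each edge. All degrees are positive and bounded by a function of $\delta$. If $\varphi$ is satisfiable, some labeling of the vertices satisfies all edges. Otherwise, every labeling satisfies at most a $\delta$ fraction of the edges.
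\end{fact}

\begin{fact}[Shearer~\cite{Shearer}]\label{fact:shearer}
Let $D\ge3$. In a triangle-free graph with $n$ vertices and maximum degree at most $D$, one can sample in polynomial time an independent set of expected size at least $n(\ln D-1)/D$.
\end{fact}
Shearer's induction averages over the first vertex chosen, so greedy selection in random order attains this bound.

\begin{fact}[Ellipsoid method {\cite[Chapter 6]{GLS}}]\label{fact:ell}
Consider a system of rational linear inequalities of polynomial encoding length. Suppose an oracle answers every query of the ellipsoid method with a violated inequality of the system. Then the method stops in polynomial time, and the returned inequalities have no common solution.
\end{fact}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{lemma}\label{lem:sparse}
For all integers $m\ge2$ and $n\ge1$, there is an $m$-regular bipartite multigraph with $n$ vertices on each side in which every set of $s\le n/(2m^2)$ vertices spans at most $2s$ edges.
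\end{lemma}
\begin{proof}
Match the $mn$ left half-edges to the $mn$ right half-edges uniformly at random. Consider a set with $s_1$ left and $s_2$ right vertices, where $s_1+s_2=s\ge1$. It spans at least $2s$ edges with probability at most
\[
\binom{ms_1}{2s}\Bigl(\frac{s_2}{n}\Bigr)^{2s}\le\Bigl(\frac{ems}{8n}\Bigr)^{2s}.
\]
There are at most $(2en/s)^s$ sets of size $s$. For $s\le n/(2m^2)$, the product of these bounds is $(e^3m^2s/(32n))^s<3^{-s}$. The sum over $s\ge1$ is less than $1$.
\end{proof}

A \emph{test system} with block size $m$ and label length $r$ has a set $E$ of tests and an indexed family $B$ of blocks. Each block is a set of $m$ tests, and each test lies in exactly four blocks. Thus $|B|=4|E|/m$. Each test has a nonempty set of \emph{legal answers}, and an answer gives an $r$-bit string to each of the four blocks of the test. A set $E'\subseteq E$ is \emph{consistent} if its tests can be given legal answers that agree on all shared blocks. Let $B(E')$ be the family of blocks that meet $E'$.

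\begin{lemma}\label{lem:level}
Fix an integer $m\ge2$ and $\xi\in(0,1/2]$. In polynomial time, a formula $\varphi$ can be mapped to a test system with block size $m$ and label length $1\le r=O(\log(m/\xi))$, with the following properties. If $\varphi$ is satisfiable, then $E$ is consistent. Otherwise, every consistent set $E'$ satisfies
\begin{equation}\label{eq:level}
\frac{|E'|}{|E|}\le\frac8m\cdot\frac{|B(E')|}{|B|}+\xi.
\end{equation}
\end{lemma}
\begin{proof}
Apply Fact~\ref{fact:lc} with $\delta=\xi/(16m^4)$. Let $E$ consist of $m$ copies of every edge. For a vertex $v$ of degree $d_v$, find a multigraph $G_v$ as in Lemma~\ref{lem:sparse} with $n=d_v$. It has constant size, so exhaustive search suffices. Identify its $md_v$ edges with the tests at $v$. Each vertex of $G_v$ gives a block, which consists of its incident edges.

A test on the edge $uv$ now lies in two blocks at $u$ and two blocks at $v$. An answer is legal if it gives one label to both blocks at $u$, gives one label to both blocks at $v$, and these labels form an allowed pair. If $\varphi$ is satisfiable, a labeling that satisfies all edges shows that $E$ is consistent.

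Suppose $\varphi$ is unsatisfiable and $E'$ is consistent. The answers give a label to every block of $B(E')$. Call a label \emph{popular} at $v$ if more than $d_v/(2m^2)$ of the $2d_v$ blocks at $v$ receive it. At most $4m^2$ labels are popular at each vertex.

If the label of a test in $E'$ is not popular at its endpoint $v$, then the test is an edge of $G_v$ inside a label class to which Lemma~\ref{lem:sparse} applies. These classes are disjoint subfamilies of $B(E')$. So there are at most $2|B(E')|$ such tests.

Every other test of $E'$ is a copy of an edge satisfied by two popular labels. Give each vertex an independent uniformly random popular label, if it has one. Each such edge is then satisfied with probability at least $1/(16m^4)$. Hence there are at most $16m^4\delta|E|=\xi|E|$ such tests. We obtain $|E'|\le2|B(E')|+\xi|E|$, which is~\eqref{eq:level}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
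\textbf{Parameters.} Let $J=\log^*C$, $n_1=C$ and $n_{j+1}=\lceil\log n_j\rceil$. Then $n_J=2$ and $n_{J+1}=1$. Since $\lceil\log n\rceil^4\le n^3$ for $n\ge3$, downward induction gives
\begin{equation}\label{eq:prod}
n_jn_{j+1}\cdots n_J\le n_j^4.
\end{equation}
Put $\xi_j=n_j^{-4}$. There is an absolute constant $c_1\ge1$ such that Lemma~\ref{lem:level}, applied with $\xi_j$ and any $2\le m\le n_j$, gives label length at most $c_1n_{j+1}$. Set $m_j=n_j$ for $2\le j\le J$, and
\[
m_1=\Bigl\lfloor\frac{C}{8c_14^Jm_2\cdots m_J}\Bigr\rfloor,\qquad M_j=m_1\cdots m_j.
\]
By~\eqref{eq:prod}, we have $2\le m_1\le n_1$ when $C$ is large. Then
\begin{equation}\label{eq:MJ}
C/2\le 8c_14^JM_J\le C.
\end{equation}
For $1\le j\le J$, apply Lemma~\ref{lem:level} to the same formula $\varphi$ with $m_j$ and $\xi_j$. This gives tests $E_j$, blocks $B_j$ and a label length $r_j$. The bound $r_j\le c_1n_{j+1}$ implies $M_jr_j\le c_1M_J$ for every $j$.

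\textbf{Construction.} A \emph{group} is an element of $E_1\times\dots\times E_J$. For $0\le j\le J$, a \emph{$j$-cell} is a tuple
\[
(b_1,\dots,b_j,e_{j+1},\dots,e_J)\in B_1\times\dots\times B_j\times E_{j+1}\times\dots\times E_J.
\]
It contains the groups in $b_1\times\dots\times b_j\times\{e_{j+1}\}\times\dots\times\{e_J\}$. The $0$-cells are the groups. For $j\ge1$, each $j$-cell contains $M_j$ groups, and each group lies in $4^j$ of the $j$-cells.

Create a private flight for each group. For each $j\ge1$, each $j$-cell $Y$, each ordered pair $(g,g')$ of distinct groups in $Y$ and each position $1\le p\le r_j$, create a flight $f(Y,g,g',p)$.

A group $g=(e_1,\dots,e_J)$ has one schedule for each choice of legal answers to $e_1,\dots,e_J$. The schedule contains the private flight of $g$. It contains one more flight for each $j\ge1$, each $j$-cell $Y$ containing $g$, each other group $g'$ in $Y$ and each $p\le r_j$. To define this flight, take bit $p$ of the string that the answer to $e_j$ gives to the block $b_j$ of $Y$. The flight is $f(Y,g,g',p)$ if the bit is $1$, and $f(Y,g',g,p)$ if it is $0$.

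If schedules of $g$ and $g'$ agree on this bit, they take one each of these two flights. If they disagree, they take the same flight. We provide as many marshals as groups, and permit all duties.

Every schedule has exactly
\[
L=1+\sum_{j=1}^J4^j(M_j-1)r_j\le 2c_14^JM_J
\]
flights, and the number of flights is $L$ times the number of groups. The schedules of one group use at most $2L$ flights in total, and each flight is used by at most two groups. So the parameter of the instance is at most $4L\le C$, by~\eqref{eq:MJ}. For fixed $C$, the construction takes polynomial time.

\textbf{Completeness.} If $\varphi$ is satisfiable, fix consistent answers to all tests at every level. The corresponding schedules, one for each group, cover every flight exactly once. Hence $OPT=1$.

\textbf{Soundness.} Suppose $\varphi$ is unsatisfiable, and fix a pure strategy. Because of the private flights, it uses at most one schedule of each group. Call a group \emph{selected} if one of its schedules is used. Let $\alpha_j$ be the fraction of $j$-cells that contain a selected group. Then $\alpha_0$ is also the fraction of flights that are covered.

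Fix $j\ge1$, blocks $b_1,\dots,b_{j-1}$ and tests $e_{j+1},\dots,e_J$. Let $E'$ be the set of $e\in E_j$ for which the $(j-1)$-cell $(b_1,\dots,b_{j-1},e,e_{j+1},\dots,e_J)$ contains a selected group. For each $e\in E'$, choose one such group, and give $e$ the answer that its schedule uses at level $j$.

If two tests of $E'$ share a block $b$, their chosen groups are distinct and both lie in the $j$-cell $(b_1,\dots,b_{j-1},b,e_{j+1},\dots,e_J)$. Their schedules are disjoint, so the two answers agree on $b$. Thus $E'$ is consistent. Moreover, a block $b$ belongs to $B(E')$ exactly when this $j$-cell contains a selected group. Averaging~\eqref{eq:level} over the fixed blocks and tests gives
\[
\alpha_{j-1}\le\frac{8}{m_j}\alpha_j+\xi_j.
\]
Put $z_j=\alpha_jm_{j+1}\cdots m_J$. By~\eqref{eq:prod}, $z_{j-1}\le8z_j+1$. Since $z_J\le1$, we get $z_0\le2\cdot8^J$. By~\eqref{eq:MJ},
\[
\alpha_0\le\frac{2\cdot8^J}{M_J}\le\frac{32c_1\cdot32^J}{C}.
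\]
This holds for every pure strategy. So under any mixed strategy, some flight is covered with at most this probability. The theorem follows with $\gamma=1/(32c_1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
We first prove a splicing lemma and a thinning lemma. We then analyze Algorithm~1, add weights, and pass from DBR to the game. We assume exact sampling from rational distributions. Simulating it with random bits adds only an exponentially small error probability.

\subsubsection*{Splicing}
For $\eta\in(0,1)$ and $h\ge1$, define
\begin{equation}\label{eq:MsR}
M=\lceil h/\eta^2\rceil,\qquad s=\lceil(1+Mh)/\eta\rceil,\qquad R=\lceil2^s/\eta\rceil.
\end{equation}
Let $T,S_1,\dots,S_n$ be independent random subsets of a finite set, with $n\ge0$ and $\sum_j\E|S_j|\le h$. Put $S=\bigcup_jS_j$, and let $u$ be a fixed element. Perform the following experiment independently of $S_1,\dots,S_n$.
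\begin{itemize}
\item Choose $\lambda$ uniformly from $\{0,\dots,M-1\}$. The \emph{pinned set} $Q$ is the union of $\{u\}$ and $\lambda$ independent copies of $S$.
\item Draw a \emph{type} $\tau$ with probability $\nu(\tau)=\Pr[T\cap Q=\tau\mid Q]$. Call $\tau$ \emph{rare} if $\nu(\tau)<1/R$.
\item Draw $T^1,\dots,T^n$ independently from the law of $T$ given $T\cap Q=\tau$.
\item Draw a \emph{list} of $R$ further independent copies of $T$, without conditioning.
\end{itemize}

\begin{lemma}\label{lem:splice}
The type is rare with probability at most $2\eta$. With probability at least $1-3\eta$, the list contains a set $T'$ such that $T'\cap Q=\tau$ and $T'\cap S_j=T^j\cap S_j$ for all $j$.
\end{lemma}
\begin{proof}
We have $\E|Q\cup S|\le1+Mh$, so $|Q\cup S|>s$ with probability at most $\eta$. If $|Q|\le s$, the rare types have total probability at most $2^s/R\le\eta$. This proves the first claim.

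For the second claim, first modify the experiment so that $T^1,\dots,T^n$ all equal a single copy of $T$, whose trace on $Q$ is $\tau$. It is then enough that some list entry has the same trace on $Q\cup S$ as this copy. Given $|Q\cup S|\le s$, this fails with probability $\sum_bp_b(1-p_b)^R\le2^s/R\le\eta$, where $p_b$ is the probability of the trace $b$. So the modified experiment fails with probability at most $2\eta$.

It remains to compare the laws of $(T^j\cap S_j)_{j\le n}$ in the two experiments, given $Q$, $\tau$ and $S_1,\dots,S_n$. The original law is the product of the marginals of the modified law. Let $Q_\lambda$ be the pinned set for a fixed $\lambda$. Write $\mathsf H$ for entropy in bits, always conditioned also on the sets on which traces are taken, and put
\[
h_j(\lambda)=\mathsf H(T\cap S_j\mid T\cap Q_\lambda).
\]
By the chain rule, the expected relative entropy of the modified law with respect to the original law, for this $\lambda$, equals
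\[
\sum_j\Bigl(h_j(\lambda)-\mathsf H\bigl(T\cap S_j\mid T\cap Q_\lambda,\ T\cap(S_1\cup\dots\cup S_{j-1})\bigr)\Bigr).
\]
The set $S_1\cup\dots\cup S_{j-1}$ is independent of $(T,S_j,Q_\lambda)$. Adding fresh copies of $S_j,\dots,S_n$ enlarges it to an independent copy of $S$. Conditioning does not increase entropy, so the subtracted term is at least $h_j(\lambda+1)$.

The average over $\lambda$ now telescopes. It is at most $\sum_jh_j(0)/M\le h/M\le\eta^2$, because $h_j(0)\le\E|S_j|$. By the inequalities of Pinsker and Jensen, the expected total variation distance between the two laws is at most $\eta$. So the original experiment fails with probability at most $3\eta$.
\end{proof}

\subsubsection*{Thinning}
Given a graph and a family of vertex sets called clusters, we call an edge \emph{exposed} if no cluster contains both of its ends. The \emph{trace} of a cluster $K$ on a set $W$ is $K\cap W$. Equal traces count as one.

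\begin{lemma}\label{lem:thin}
Let $G$ be a graph on $V$ with maximum degree at most $d$, and let $D$ be a positive integer with $D^2\le d$. Put $A=10D^2$ and $I=10A$. Let $\theta_0,\dots,\theta_{I-1}\in(0,1]$ be rational, and define $\rho_0=1$ and $\rho_{i+1}=\rho_i\theta_i/(10AI)$.

In polynomial time, one can sample clusters of size at most $d$ and sets $W_0,\dots,W_{I-1}\subseteq V$ with the following properties.
\begin{enumerate}
\item[(a)] The expected number of triangles of exposed edges is at most $|V|d^2/D^2$.
\item[(b)] Each vertex of $W_i$ lies in at most $A$ clusters. Two distinct traces on $W_i$ have fewer than $\theta_id$ common vertices.
\item[(c)] Given the clusters, any $j$ vertices, no two of which share a cluster, all belong to $W_i$ with probability at most $\rho_i^j$.
\item[(d)] For some $i$, we have $\E|W_i|\ge\rho_i|V|/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose each vertex independently with probability $D^2/d$. The clusters are the open neighborhoods of the chosen vertices. An edge that lies in $z$ triangles is exposed with probability at most $e^{-zD^2/d}$, and $ze^{-zD^2/d}\le d/D^2$. Summing over the edges proves~(a).

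Let $V_0$ be the set of vertices that lie in at most $A$ clusters. By Markov's inequality, each vertex belongs to $V_0$ with probability at least $0.9$. For $i=0,\dots,I-1$, run the following round, starting with all of $V_i$ unmarked.
\begin{enumerate}
\item While two distinct traces on $V_i$ have at least $\theta_id$ common unmarked vertices, make these vertices a \emph{bundle} and mark them. Call the two traces the \emph{parents} of the bundle. Let $W_i$ be the set left unmarked.
\item Keep each bundle, and each vertex of $W_i$, independently with probability $p_i=\theta_i/(10AI)$.
\item Remove every kept vertex that lies in a parent of a kept bundle other than its own. The remaining kept vertices form $V_{i+1}$.
\end{enumerate}
Distinct traces on $W_i$ come from distinct traces on $V_i$, so (b) holds. Every bundle lies inside a cluster. Hence the vertices in (c) are kept independently in each round, which proves~(c).

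For (d), condition on the clusters and fix $u\in V_0$. A trace is a parent of at most $1/\theta_i$ bundles. So if $u$ is kept, step 3 removes it with probability at most $p_iA/\theta_i=1/(10I)$. Therefore
\begin{equation}\label{eq:survive}
\Pr[u\in V_i]\ge\rho_i\Bigl(1-\frac1{10I}\Bigr)^i\ge0.9\rho_i.
\end{equation}
Let $X_i$ be the number of distinct traces on $V_i$ that contain $u$, so that $X_i=0$ if $u\notin V_i$. This number never increases. If $u$ is in a bundle and survives the round, then step 3 has removed all vertices of the two parents outside that bundle. The parents then have the same trace on $V_{i+1}$, so $X_{i+1}\le X_i-1$. Since $u$ survives the round with probability at most $p_i$,
\[
\frac{\E X_{i+1}}{\rho_{i+1}}\le\frac{\E X_i-\Pr[u\in V_i\setminus W_i]}{\rho_i}.
\]
Summing gives $\sum_{i<I}\Pr[u\in V_i\setminus W_i]/\rho_i\le A=I/10$. With~\eqref{eq:survive}, the average over $i$ of $\Pr[u\in W_i]/\rho_i$ is at least $0.8$. Removing the conditioning, the average of $\E|W_i|/\rho_i$ is at least $0.72|V|$. This proves~(d).
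\end{proof}

\subsubsection*{Analysis of Algorithm 1}
In the next two lemmas, $x$ is given together with its distributions $\mu_W$, and the output uses only duties with $x_a>0$.

\begin{lemma}\label{lem:core}
Fix a rational $\beta\in(0,1)$ and an integer $D\ge3$. There are integers $\ell$ and $\Delta_0\ge1/\beta$, with $\log^*\Delta_0=O(D^2+\log^*(1/\beta))$, for which the following holds. Suppose $\Delta\ge\Delta_0$ and $x$ is $\ell$-locally implementable. Let $V=\{f:y_f\ge\beta\}$. Then one can sample in polynomial time a pure strategy whose expected number of duties is at least
\[
\frac{\beta^2(\ln D-1)}{125}\cdot\frac{|V|}{\Delta^2}.
\]
\end{lemma}
\begin{proof}
\textbf{Parameters.} Put $\eta=\beta/40$, $d=\Delta^2$ and $q=\eta D/d$. Let $A$ and $I$ be as in Lemma~\ref{lem:thin}. For $\rho\in(0,1]$, put $h=D/\rho$, define $M,s,R$ by~\eqref{eq:MsR}, and set
\[
\Phi=R^A,\qquad H=h\Phi,\qquad\theta=\frac{\eta}{2A^3H^2},\qquad\pi=\frac{q\Phi}{\rho}.
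\]
Starting from $\rho_0=1$, let $\theta_i$ be the value of $\theta$ at $\rho_i$, and let $\rho_{i+1}=\rho_i\theta_i/(10AI)$. Let $\ell$ and $\Delta_0$ be the least integers such that
\[
\ell\ge AH/\eta\qquad\text{and}\qquad\Delta_0\ge HR^2/\eta
\]
for each of $\rho_0,\dots,\rho_{I-1}$. They depend only on $\beta$ and $D$. At $\rho=\rho_i$, both $1/\rho_{i+1}$ and $HR^2/\eta$ are at most $2^{(D/(\eta\rho_i))^{O(1)}}$. Since $I=100D^2$, the bound on $\log^*\Delta_0$ follows. Note also that $d\pi\le H$, $\pi\le1$ and $D^2\le d$.

Let $G$ be the graph on $V$ in which distinct $u,v$ are adjacent if $N[u]\cap N[v]\ne\emptyset$. For every $u$,
\begin{equation}\label{eq:overlap}
\sum_{v\in F}|N[u]\cap N[v]|=\sum_{f\in N[u]}|N[f]|\le d.
\end{equation}
In particular, $G$ has maximum degree at most $d$. Apply Lemma~\ref{lem:thin}. We run the procedure below on every $W_i$ and return the largest output. It is enough to analyze an index $i$ that satisfies (d). We write $W=W_i$ and use the parameters of $\rho=\rho_i$. From now on, a cluster means one of the distinct nonempty traces on $W$. This does not change which edges inside $W$ are exposed.

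\textbf{Pinned sets.} Let $u\in W$ lie in the clusters $K_1,\dots,K_n$, where $0\le n\le A$. Assign each other vertex of these clusters to the first $K_j$ that contains it. Sample each such vertex independently with probability $q/\rho$, and put
\begin{equation}\label{eq:Sj}
S_j=N[u]\cap\bigcup\{N[v]:v\text{ is sampled and assigned to }K_j\}.
\end{equation}
The sets $S_j$ are independent, and $\sum_j\E|S_j|\le qd/\rho\le h$ by~\eqref{eq:overlap}. So Lemma~\ref{lem:splice} applies with $T=T(a)$, where $a$ is drawn from $\mu_u$. Independently for every $u$, draw a pinned set $Q_u$ as in that lemma. Let $\nu_u$ be the resulting distribution of types.

\textbf{The pool.} Put each vertex of $W$ in a pool independently with probability $\pi$. Give each pool vertex $u$ a list of $R$ independent samples from $\mu_u$. Let $\Gamma(u)$ be the set of other pool vertices that share a cluster with $u$. Call a pool vertex $u$ \emph{regular} if:
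\begin{enumerate}
\item[(R1)] $|\Gamma(u)|<\ell$;
\item[(R2)] no other pool vertex lies in $N[u]$;
\item[(R3)] each member of $\Gamma(u)$ shares exactly one cluster with $u$, and no cluster that avoids $u$ contains two members of $\Gamma(u)$.
\end{enumerate}
Condition on $u$ being in the pool. Then (R1) fails with probability at most $Ad\pi/\ell\le\eta$, and (R2) fails with probability at most $\Delta\pi\le H/\Delta\le\eta$.

For (R3), use Lemma~\ref{lem:thin}(b). At most $A^2\theta d$ vertices share two clusters with $u$. A pair $v,v'$ that violates the second condition is found by choosing $v$ in a cluster of $u$, a cluster of $v$ that avoids $u$, a cluster of $u$, and $v'$ in the intersection of the last two. There are at most $Ad\cdot A\cdot A\cdot\theta d$ such choices. So (R3) fails with probability at most $A^2\theta H+A^3\theta H^2\le\eta$. In total, $u$ is not regular with probability at most $3\eta$.

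Say that $u$ has a \emph{clash} if some marshal occurs both in its list and in the list of another pool vertex. The duties of one marshal have total $x$-value at most $1$, and each covers at most $\Delta$ flights. So a fixed marshal occurs in the other lists at most $\pi R\Delta$ times in expectation. Hence $u$ has a clash with probability at most $\pi R^2\Delta\le HR^2/\Delta\le\eta$.

\textbf{Acceptance.} By (R1), each cluster $K$ contains at most $\ell$ regular vertices. Draw a local solution $\sigma_K$ on these vertices from the given distribution, independently for each $K$.

Each regular vertex $u$, with clusters $K_1,\dots,K_n$, draws an independent type $\tau_u$ from $\nu_u$. It is rejected if $\tau_u$ is rare, or if $T(\sigma_{K_j}(u))\cap Q_u\ne\tau_u$ for some $j$. Otherwise it is \emph{accepted} with probability $\nu_u(\tau_u)^{-n}/\Phi$. This is at most $1$, because $\nu_u(\tau_u)\ge1/R$ and $n\le A$.

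Given the pool, the lists and the pinned sets, the following three statements hold for regular vertices.
\begin{enumerate}
\item[(A1)] For a type $\tau$ that is not rare, the probability that $u$ is accepted with $\tau_u=\tau$ and $T(\sigma_{K_j}(u))=T^j$ for all $j$ equals
\[
\Phi^{-1}\,\nu_u(\tau)\prod_{j=1}^n\Pr[T=T^j\mid T\cap Q_u=\tau].
\]
In particular, $u$ is accepted with probability at most $1/\Phi$.
\item[(A2)] Given also the local solution of one cluster of $v$, the vertex $v$ is accepted with probability at most $1/\Phi$. Indeed, suppose that $v$ lies in $n'$ clusters and that this solution gives it a type of probability $\nu\ge1/R$. Then it is accepted with probability $\nu\cdot\nu^{n'-1}\cdot\nu^{-n'}/\Phi$. If the type is rare, $v$ is rejected.
\item[(A3)] Vertices of which no two share a cluster are accepted independently, since they use disjoint sources of randomness.
\end{enumerate}

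\textbf{Good vertices.} Call $u$ \emph{good} if it is accepted, has no clash, and has a duty $a_u\ne\bot$ in its list such that
\begin{equation}\label{eq:good}
T(a_u)\cap N[v]=T(\sigma_K(u))\cap N[v]
\end{equation}
for every cluster $K\ni u$ and every accepted $v\in K\setminus\{u\}$.

We claim that the duties of two good vertices $u,v$ can conflict only if $uv$ is an exposed edge. Their marshals differ, since there is no clash. Their schedules can meet only in $N[u]\cap N[v]$, which is empty if $u$ and $v$ are not adjacent. Finally, suppose $u$ and $v$ share a cluster $K$. By (R2), no duty covers both, so $T(\sigma_K(u))$ and $T(\sigma_K(v))$ are disjoint. By~\eqref{eq:good}, a flight in $T(a_u)\cap T(a_v)$ would belong to both of these sets. This proves the claim.

\textbf{Many vertices are good.} Fix the clusters, $W$ and $u\in W$. Condition on a pool in which $u$ is regular, on all lists and pinned sets, on the local solutions of the clusters of $u$, and on the random choices of $u$.

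By (R3), each $v\in\Gamma(u)$ lies in exactly one of these clusters, and its other clusters contain no other member of $\Gamma(u)$. So the members of $\Gamma(u)$ are accepted independently. By (A2), each is accepted with probability at most $1/\Phi$. Using extra coins, we can enlarge the set of accepted members to a set $\Gamma^*$ that contains each member of $\Gamma(u)$ independently with probability exactly $1/\Phi$. This conditional law depends only on the pool.

Define $S_1,\dots,S_n$ by~\eqref{eq:Sj}, with $\Gamma^*$ as the sample. Suppose that $u$ is accepted, has no clash, and $u\in\tau_u$. Suppose also that its list has an entry as in Lemma~\ref{lem:splice}, with $\tau=\tau_u$ and $T^j=T(\sigma_{K_j}(u))$. That entry covers $u$, so it is not $\bot$. It satisfies~\eqref{eq:good}, because each accepted $v\in K_j\setminus\{u\}$ is in $\Gamma^*$ and is assigned to $K_j$. Hence $u$ is good.

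Now consider an ideal experiment. Draw the pool conditioned to contain $u$, and draw the lists and $Q_u$ as before. Let $\Gamma^*$ contain each member of $\Gamma(u)$ independently with probability $1/\Phi$, whether or not $u$ is regular. Draw $\tau,T^1,\dots,T^n$ as in Lemma~\ref{lem:splice}. By (A1) and the preceding paragraphs, $\Pr[u\text{ is good}\mid u\text{ is in the pool}]$ is at least $1/\Phi$ times the ideal probability of the following event:
\begin{quote}
$u\in\tau$; $u$ is regular; $u$ has no clash; $\tau$ is not rare; and the list of $u$ has an entry as in Lemma~\ref{lem:splice}.
\end{quote}
In the ideal experiment, $\Gamma^*$ contains each other vertex of $K_1\cup\dots\cup K_n$ independently with probability $\pi/\Phi=q/\rho$. It is independent of $Q_u$, $\tau$, the $T^j$ and the list of $u$. So Lemma~\ref{lem:splice} applies. Also $\Pr[u\in\tau]=y_u\ge40\eta$, since $u\in Q_u$. By a union bound, the event has probability at least $40\eta-3\eta-\eta-2\eta-3\eta=31\eta$.

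Thus $u$ is good with probability at least $31\eta\pi/\Phi=31\eta q/\rho$. By Lemma~\ref{lem:thin}(d), the expected number of good vertices is at least $15\eta q|V|$.

\textbf{Exposed edges.} Given the original clusters, consider $j$ vertices no two of which share a cluster. By Lemma~\ref{lem:thin}(c), (A1) and (A3), they are all accepted with probability at most $\rho^j(\pi/\Phi)^j=q^j$.

Let $G'$ be the graph of exposed edges on the good vertices. Its expected number of edges is at most $q^2d|V|/2$. So it has at most $q^2d|V|/D=\eta q|V|$ vertices of degree more than $D$ in expectation. By Lemma~\ref{lem:thin}(a), its expected number of triangles is at most $q^3|V|d^2/D^2\le\eta q|V|$.

Delete the vertices of degree more than $D$, and one vertex of each triangle. At least $13\eta q|V|$ vertices remain in expectation. Apply Fact~\ref{fact:shearer}, and output the duties $a_u$ of the independent set. By the claim above, they form a pure strategy. Its expected size is at least
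\[
13\eta q|V|\cdot\frac{\ln D-1}{D}=\frac{13\beta^2(\ln D-1)}{1600}\cdot\frac{|V|}{\Delta^2},
\]
and $13/1600>1/125$.
\end{proof}

\begin{lemma}\label{lem:unweighted}
For every fixed integer $t\ge2$, there are $\ell$ and $\Delta_0\ge24t$, with $\log^*\Delta_0\le2^{O(t^4)}$, for which the following holds. If $\Delta\ge\Delta_0$ and $x$ is $\ell$-locally implementable, one can sample in polynomial time a pure strategy of expected size at least $(t/\Delta)\sum_ax_a$.
\end{lemma}
\begin{proof}
Put $X=\sum_ax_a$, $\beta=1/(24t)$ and $D=\lceil\exp(1+250t/\beta^3)\rceil$. Take $\ell$, $\Delta_0$ and $V$ from Lemma~\ref{lem:core}. Call a duty \emph{heavy} if it covers at least $\beta\Delta$ flights of $V$, and \emph{light} otherwise.

Suppose the heavy duties have total $x$-value at least $X/2$. Then $|V|\ge\sum_{f\in V}y_f\ge\beta\Delta X/2$. Lemma~\ref{lem:core} gives expected size at least $\beta^3(\ln D-1)X/(250\Delta)\ge tX/\Delta$.

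Otherwise, the light duties have total $x$-value at least $X/2$. The duties in conflict with a light duty $a$ have total $x$-value at most
\[
1+\sum_{f\in T(a)}y_f\le1+2\beta\Delta\le3\beta\Delta.
\]
Sample each light duty $a$ independently with probability $x_a/(6\beta\Delta)$. Keep those that conflict with no other sampled duty. Each sampled duty is kept with probability at least $1/2$. So the expected size is at least $X/(24\beta\Delta)=tX/\Delta$.
\end{proof}

\subsubsection*{From rounding to the game}
\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Choose an integer $t=O(\varepsilon^{-1}\log(1/\varepsilon))$, at least $2$, such that $b=\lceil\log t\rceil+1$ satisfies $16b/t\le\varepsilon$. Take $\ell$ and $\Delta_0$ from Lemma~\ref{lem:unweighted}.

\textbf{Best response.} If $\Delta<\Delta_0$, choose duties greedily in order of decreasing weight. A duty conflicts with at most $\Delta+1$ duties of an optimal solution. So this approximates DBR within $r=\Delta+1\le\Delta_0$.

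Now let $\Delta\ge\Delta_0$. Discard duties of weight zero, and find an $\ell$-locally implementable $x$ of maximum weight $\Lambda$. Then $\Lambda$ is at least the DBR optimum. Let class $j$ consist of the duties with weight in $[2^j,2^{j+1})$. For some residue modulo $b$, the classes with that residue contribute at least $\Lambda/b$. Process the nonempty ones in order of decreasing weight. For each class, restrict $x$ to the duties of the class that conflict with no duty already chosen, and add the output of Lemma~\ref{lem:unweighted}.

Let $Z$ be the total weight chosen. A chosen duty of weight $w$ conflicts with duties of total $x$-value at most $\Delta+1\le2\Delta$. Duties in later classes have weight at most $w/t$. So conflicts remove at most $2\Delta Z/t$ from the fractional weight. Weights within a class differ by a factor less than $2$. Hence
\[
\E Z\ge\frac{t}{2\Delta}\Bigl(\frac{\Lambda}{b}-\frac{2\Delta}{t}\,\E Z\Bigr),\qquad\text{that is,}\qquad\E Z\ge\frac{t\Lambda}{4b\Delta}.
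\]
Put $r=8b\Delta/t$. Since $Z$ never exceeds the DBR optimum, it is at least a $1/r$ fraction of that optimum with probability at least $1/r$. The best of polynomially many runs therefore approximates DBR within $r$, except with exponentially small probability.

\textbf{The game.} For a pure strategy $\mathbf P$ and a distribution $p$ over flights, the defender's utility is
\[
U(\mathbf P,p)=\sum_fp_fU^f_u+\sum_{a\in\mathbf P}\ \sum_{f\in T(a)}p_f(U^f_s-U^f_u).
\]
This is a nonnegative constant plus a DBR objective, and its maximum over $\mathbf P$ is at least $OPT$. So for every $p$, we can find $\mathbf P$ with $U(\mathbf P,p)\ge OPT/r$.

For a number $z$, consider the system which says that $p$ is a distribution and $U(\mathbf P,p)\le z$ for all $\mathbf P$. Run the ellipsoid method on it, with the DBR algorithm as oracle whenever the query is a distribution. Abandon the run if the oracle finds no violated inequality. If $z<OPT/r$, it always finds one. By Fact~\ref{fact:ell} and the minimax theorem, the game restricted to the returned pure strategies then has value more than $z$.

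If $OPT=0$, any strategy is optimal. If $OPT>0$, it is at most the largest utility. It is also at least the smallest positive utility divided by $|F|$: pick a uniformly random flight and use one duty that covers it, if there is one. So polynomially many powers of two include a value $z$ with $OPT/(2r)\le z<OPT/r$. Try all of them, collect the pure strategies returned together with the empty strategy, and solve the restricted game by linear programming.

With probability at least $2/3$, all oracle calls succeed, and the result has value at least $OPT/(2r)$. Finally, $2r\le\max\{\varepsilon\Delta,2\Delta_0\}\le\varepsilon C+2\Delta_0$. The theorem follows with $\kappa(\varepsilon)=2\Delta_0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tower}}
\begin{proof}
Let $C=\lceil\max\{C_0,\kappa/\varepsilon\}\rceil$. On instances with parameter at most $C$, the algorithm has ratio at most $2\varepsilon C$. Theorem~\ref{thm:hard} gives $2\varepsilon\ge\gamma/32^{\log^*C}$, so
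\[
\log^*C\ge\tfrac15\log\frac{\gamma}{2\varepsilon}.
\]
Also $\log^*C\le\max\{\log^*\kappa,\log^*(1/\varepsilon)\}+O(1)$. Since $\log^*(1/\varepsilon)=o(\log(1/\varepsilon))$, the maximum must be $\log^*\kappa$ for all sufficiently small $\varepsilon$. The remaining values of $\varepsilon$ are absorbed by the $O(1)$ term.
\end{proof}

\end{document}
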